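# False Convergence of Powell's Sequential Quadratic Programming Algorithm near Regular Minimizers

Claude

*Autonomous unpublished manuscript*

**Summary.** We prove that Powell's SQP algorithm, with its damped BFGS update, its line search and its rule for the penalty weight, is not locally convergent. Consider any problem with one constraint and a regular minimizer at which the Hessian of the objective is positive definite and that of the Lagrangian is indefinite. For an open set of initial matrices, the algorithm converges to feasible points that are not Kuhn-Tucker points, from open sets of starting points arbitrarily close to the minimizer. In a family of examples with a unique Kuhn-Tucker point, this happens with the identity as initial matrix, and for a share of the nearby starting points that approaches one half. The cause is an instability of the update under constant stepsizes below $1-1/\sqrt5$. This bound is sharp for quadratic programs whose Hessian is dominated by the initial matrix.

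Subject classification: 90C55, 90C53, 65K05.

## 1. Introduction

We consider the nonlinear program

$$(P)\qquad \min f(x)\quad\text{subject to}\quad g(x)=0,$$

where $f:\mathbf R^n\to\mathbf R$, $g:\mathbf R^n\to\mathbf R^m$ and $1\le m<n$. Let $L(x,u):=f(x)+u^Tg(x)$ and $W(x,u):=D_x^2L(x,u)$. We call $x_*$ a *regular minimizer* if it satisfies

(A) 1) $f$ and $g$ have Lipschitz continuous second derivatives near $x_*$.

2) $g(x_*)=0$, rank $Dg(x_*)=m$, and $\nabla_xL(x_*,u_*)=0$ for some $u_*$.

3) $Z_*^TW_*Z_*$ is positive definite, where $W_*:=W(x_*,u_*)$ and the columns of $Z_*$ are a basis of the nullspace of $Dg(x_*)$.

By the inverse function theorem, such an $x_*$ is an isolated Kuhn-Tucker (K.-T.) point.

Given $x_k$ and a symmetric positive definite $B_k$, a sequential quadratic programming (SQP) method determines $s_k$, $v_k$ and $x_{k+1}$ from

$$B_ks_k+\nabla_xL(x_k,v_k)=0,\qquad g(x_k)+Dg(x_k)s_k=0,\qquad x_{k+1}=x_k+\lambda_ks_k. \tag{1.1}$$

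It stops if $s_k=0$. We often omit the index $k$ and write $+$ for $k+1$.

Powell's algorithm [12], whose rules also underlie Kraft's widely used code SLSQP [9], specifies $B_k$ and $\lambda_k$ as follows. Put

$$y:=\frac{\nabla_xL(x_+,v)-\nabla_xL(x,v)}{\lambda},\qquad p:=Bs,\qquad \beta:=s^Tp,\qquad \sigma:=s^Ty.$$

Let $\theta:=1$ if $\sigma\ge\beta/5$, and $\theta:=\frac45\beta/(\beta-\sigma)$ otherwise. The *damped BFGS update* is

$$B_+=B-\frac{pp^T}{\beta}+\frac{rr^T}{\rho},\qquad r:=\theta y+(1-\theta)p,\qquad \rho:=s^Tr=\max\{\sigma,\beta/5\}. \tag{1.2}$$

(Powell uses $\lambda s$ and $\lambda y$, which gives the same matrix.)

We need the line search only for $m=1$. It uses the weights

$$\mu_0:=|v_0|,\qquad \mu_k:=\max\{|v_k|,\tfrac12(\mu_{k-1}+|v_k|)\}, \tag{1.3}$$

the function $\varphi(\lambda):=f(x+\lambda s)+\mu|g(x+\lambda s)|$, and the predicted decrease $D:=\mu|g(x)|-Df(x)s$. The first trial stepsize is $1$. A trial $\lambda$ is accepted if

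$$\varphi(\lambda)\le\varphi(0)-\lambda D/10. \tag{1.4}$$

Otherwise it is replaced by the larger of $\lambda/10$ and the minimizer of the parabola that interpolates $\varphi$ at $0$ and $\lambda$ and has slope $-D$ at $0$.

Stoer and Tapia [17] justified the use of positive definite matrices by a stability property: if $B_k\equiv B$ and $\lambda_k\equiv\lambda$ is small, then every regular minimizer is an attractive fixed point of (1.1). We ask whether this property survives when $B_k$ and $\lambda_k$ are chosen by Powell's rules.

The classical results do not answer this. Han's global convergence theorem [8] assumes bounds on $B_k$ and $B_k^{-1}$ and a fixed weight. Powell's theorem on the R-superlinear rate [13] assumes convergence with unit steps; see also [1], [3].

Several weaknesses of the algorithm are known. It can cycle away from a solution (Chamberlain [4]). The merit function can reject unit steps near a solution (Maratos [10]), which is usually regarded as a loss of speed only. The matrices can become very ill-conditioned (Powell [14]). Failures of other methods are also known, for instance of unconstrained BFGS on specially constructed nonconvex functions [5], [6], [11], and of Newton iterations near singular points [2]. To our knowledge, no published example shows Powell's algorithm converging to a wrong point from arbitrarily near a regular minimizer of (P).

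We obtain the following results, all in exact arithmetic.

If $m=1$, $W_*$ is indefinite and $\lambda_k\equiv\lambda<\lambda_*:=1-1/\sqrt5$, then for an open set of matrices $B_0$ the iteration (1.1), (1.2) converges to points that are *not* K.-T. points, from open sets arbitrarily close to $x_*$ (Theorem 1).

Powell's own line search produces such stepsizes. If in addition $f''(x_*)$ is positive definite, then for an open set of $B_0$ and open sets of starting points it returns $\lambda_k=1/10$ forever, and the complete algorithm fails in the same way (Theorem 2 and its Corollary). In these runs the multipliers converge, and the steps and constraint violations tend to zero. Yet the final error is at least a fixed fraction of the initial one.

The number $\lambda_*$ cannot be increased. For quadratic programs with $B_0\succeq W_*$, every constant stepsize in $[\lambda_*,1]$ gives convergence to $x_*$ from all starting points (Theorem 3).

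The mechanism is the following. For a step of negative curvature with small $\theta$, (1.2) divides the curvature of $B$ along the step by 5. On the tangent space of the constraint, however, it acts like $B+4pp^T/\beta$. This is a space dilation along the reduced gradient in the sense of Shor [16], and it suppresses the motion towards optimality. It sustains itself if its factor $1/5$ is smaller than the factor $(1-\lambda)^2$ by which the squared constraint violation decreases.

## 2. An Invariant Region for the Iteration

In this section $\lambda_k\equiv\lambda\in(0,1]$ and $x_*=0$. We put

$$q:=1-\lambda,\qquad \chi:=\lambda+q\theta\in[\lambda,1],\qquad e:=x+s,\qquad \Delta:=s_+-qs.$$

The update satisfies $B_+s=r$ and $\det B_+=(\rho/\beta)\det B$. Since $\nabla_xL(x_+,v)=\lambda y-p$ and $qr+\lambda y-p=\chi(y-p)$, equation (1.1) at the next iterate gives

$$e_+=e+\Delta,\qquad B_+\Delta+\chi(y-p)+Dg(x_+)^T(v_+-v)=0. \tag{2.1}$$

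For the rest of the section let $\lambda<\lambda_*$, that is, $q^{-2}<5$. Put $\ell:=\lambda/q$, so that $1+\ell=1/q$. We first construct two quadratic forms which will measure the effect of the dilations.

**Lemma 1.** *There are numbers $c=c(\lambda)\ge1$, $\vartheta\in[\frac12,1)$, $C_0>0$ and positive definite quadratic forms $U,V$ on $\mathbf R^2$ such that, for all $\alpha,\eta$,*

$$V(\alpha+\ell\eta,\,j\eta)\le U(\alpha,\eta)\quad\text{whenever}\quad (1-\lambda/c)/q\le j\le 1/q, \tag{2.2}$$

$$\tfrac15U(\alpha,\eta)\le\vartheta V(\alpha,\eta),\qquad U(\alpha,\eta)\le\vartheta V(\alpha,\eta)+C_0\alpha^2. \tag{2.3}$$

*For $\lambda=1/10$ one can take $c=1$.*

Proof: Suitable $\vartheta$ and $C_0$ exist as soon as

$$5V-U\ \text{ is positive definite and }\ U(0,1)<V(0,1). \tag{2.4}$$

For $\lambda=1/10$ take

$$V=\alpha^2-\alpha\eta+\tfrac13\eta^2,\qquad U=\tfrac76\alpha^2-\tfrac56\alpha\eta+\tfrac{11}{36}\eta^2 .$$

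Then $5V-U=\frac{23}6\alpha^2-\frac{25}6\alpha\eta+\frac{49}{36}\eta^2$, and (2.4) holds. The left side of (2.2) is convex in $j$, so it suffices to check $j=1$ and $j=10/9$. There the differences of the two sides are

$$\tfrac16\alpha^2-\tfrac1{18}\alpha\eta+\tfrac{23}{324}\eta^2\qquad\text{and}\qquad\tfrac16\alpha^2+\tfrac1{18}\alpha\eta+\tfrac5{972}\eta^2,$$

and both are positive definite.

For general $\lambda$ let $\epsilon>0$, $X:=\alpha-(1-\epsilon)\eta$, $Y:=\epsilon^{3/4}\eta$ and $V:=X^2+Y^2$. Then

$$U_0(\alpha,\eta):=V(\alpha+\ell\eta,\eta/q)=(X+\epsilon^{1/4}\ell Y)^2+q^{-2}Y^2 .$$

We have $q^{-2}<5$ and $U_0(0,1)-V(0,1)=-2\ell\epsilon+O(\epsilon^{3/2})$. Hence $U_0$ satisfies (2.4) for small $\epsilon$, and so does $U:=(1+\epsilon')U_0$ for small $\epsilon'>0$. By continuity in $j$, (2.2) holds if $c$ is large. ∎

Now let $m=1$, let (A) hold, and let $d$ be a vector with $d^TW_*d<0$. The rules (1.1)–(1.4) are invariant under linear changes of variables, with $B$ transformed as a quadratic form, and under multiplication of $g$ by a nonzero constant. The form $W_*$ is negative on the $W_*$-orthogonal complement of the nullspace of $Dg(x_*)$. After rescaling $d$ by a positive factor, we may therefore assume

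$$x=(z,w)\in\mathbf R^{n-1}\times\mathbf R,\qquad W_*=\operatorname{diag}(I,-1),\qquad Dg(0)=(0,1),\qquad Dg(0)d=1. \tag{2.5}$$

We write $a:=-d^TW_*d>0$, and $\|\xi\|_M:=(\xi^TM\xi)^{1/2}$ for positive semidefinite $M$.

For an iterate near $0$ with $t:=g(x)>0$, let $A:=Dg(x)$. Let $T$ be the nullspace of $A$, and let the columns of $Z$ be a basis of $T$. Define

$$\hat s:=s/t,\qquad b:=\beta/t^2,\qquad P:=-p/t,\qquad E:=(y-p)/t,$$

$$R:=Z(Z^TBZ)^{-1}Z^T,\qquad S:=\min_{A\xi=1}\xi^TB\xi,\qquad \nu:=\min_{\xi\in T,\ \|\xi\|=1}\xi^TB\xi .$$

Then $A\hat s=-1$, $\|R\|=1/\nu$, and

$$\|\zeta\|_R=\max_{0\ne\xi\in T}\zeta^T\xi/\|\xi\|_B .$$

The matrix $RB$ is the $B$-orthogonal projection onto $T$. Applying it to $\hat s$ shows that $b=\|P\|_R^2+S$.

Let $V_R(P,E)$ be obtained from $V$ by replacing $\alpha^2,\alpha\eta,\eta^2$ with $P^TRP$, $P^TRE$, $E^TRE$, and define $U_R$ likewise. Their square roots are seminorms equivalent to $\|P\|_R+\|E\|_R$, uniformly in $R$. The quantity that we shall show to contract is

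$$\omega:=\big(V_R(P,E)+4C_0S\big)^{1/2}.$$

**Lemma 2.** *Let $\bar\nu>c$. There is a $\delta_1>0$ such that, if $0<\tau\le\delta\le\delta_1$ and*

$$t>0,\qquad \|x\|+|v-u_*|\le\tau,\qquad \|\hat s+d\|+\omega\le\delta,\qquad \nu\ge\bar\nu, \tag{2.6}$$

*then*

$$t_+=qt(1+O(t)),\qquad \hat s_+=\hat s+O(t+\omega),\qquad \nu_+\ge(1-O(t+\omega))\nu, \tag{2.7}$$

$$v-v_+=(\lambda a+O(\delta))\,t, \tag{2.8}$$

$$\omega_+\le(\sqrt\vartheta+O(\delta))\,\omega+O(t), \tag{2.9}$$

$$\|e_+\|\ge(1-\lambda/\bar\nu-O(\delta))\|e\|-O(\tau t). \tag{2.10}$$

*The constants depend only on $f,g,\lambda,d,\bar\nu$.*

Note that no bound on $\|B\|$ or $\|B^{-1}\|$ is assumed.

Proof: We have $t=O(\tau)$, $s=O(t)$ and $b=O(\omega^2)$. Taylor's formula gives the first relation of (2.7), and $A_+=A+O(t)$. Further,

$$y=Gs,\qquad G:=\int_0^1W(x+\alpha\lambda s,v)\,d\alpha=W_*+O(\tau).$$

Thus $\sigma/t^2=-a+O(\delta)<0$. It follows that $\rho=\beta/5$, $\theta=O(b)$ and $\chi=\lambda+O(\omega^2)$.

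*(a) The update on $T$.* Put $B^\circ:=B+4pp^T/\beta$. For $\xi\in T$ we have $\|\xi\|\le\|\xi\|_B$ and $|p^T\xi|\le\sqrt\beta\|\xi\|_B$. Therefore

$$|(r-p)^T\xi|\le\theta\big(\|y\|\,\|\xi\|+|p^T\xi|\big)=O(\sqrt b)\sqrt\beta\,\|\xi\|_B .$$

Since $B_+-B^\circ=5(rr^T-pp^T)/\beta$ and $B\preceq B^\circ$, this gives $\|\xi\|_{B_+}=(1+O(\omega))\|\xi\|_{B^\circ}$ on $T$.

The matrix $R^\circ$ belonging to $B^\circ$ and $T$ is

$$R^\circ=R-\frac{4RPP^TR}{b+4\alpha^2},\qquad \alpha:=\|P\|_R .$$

Write $E=\eta P/\alpha+E'$ with $P^TRE'=0$. (If $\alpha=0$, take $\eta=0$ and $E'=E$.) With $\gamma:=S/(b+4\alpha^2)\in[0,1]$ we have $b/(b+4\alpha^2)=\frac15(1-\gamma)+\gamma$ and $\gamma\alpha^2\le S$. Hence, by (2.3),

$$U_{R^\circ}(P,E)=\big(\tfrac15(1-\gamma)+\gamma\big)U(\alpha,\eta)+U(0,1)\|E'\|_R^2\le\vartheta V_R(P,E)+C_0S. \tag{2.11}$$

*(b) The change of tangent space.* The map $\Pi\xi:=\xi-\hat s\,A_+\xi/(A_+\hat s)$ is a bijection from $T$ to $T_+$, and $\Pi\xi=\xi+O(t\|\xi\|)\hat s$. As $\|\hat s\|_{B_+}^2=b/5\le1$, part (a) yields

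$$\|\Pi\xi\|_{B_+}=(1+O(t+\omega))\|\xi\|_{B^\circ}\qquad(\xi\in T). \tag{2.12}$$

This proves the bound for $\nu_+$ in (2.7). In particular, $\nu_+\ge c$ if $\delta_1$ is small. It also shows that for every vector $\zeta$

$$\|\zeta\|_{R_+}\le(1+O(\delta))\|\zeta\|_{R^\circ}+O(t\,|\zeta^T\hat s|).$$

The numbers $P^T\hat s=-b$ and $E^T\hat s=\sigma/t^2-b$ are bounded. Writing $U$ as a sum of two squares and using (2.11), we obtain

$$U_{R_+}(P,E)^{1/2}\le\big(\vartheta V_R(P,E)+C_0S\big)^{1/2}+O(t+\delta\omega). \tag{2.13}$$

In particular, $\|P\|_{R_+}$ and $\|E\|_{R_+}$ are $O(t+\omega)$.

The Schur complement formula gives

$$\det(Z,\hat s)^2\det B=(A\hat s)^2\,S\,\det(Z^TBZ).$$

The same identity holds with $\Pi Z,B_+,A_+,S_+$ in place of $Z,B,A,S$. Now $\det(\Pi Z,\hat s)=\det(Z,\hat s)$ and $\det B_+=\frac15\det B$. Therefore (2.12) and $B^\circ\succeq B$ imply

$$S_+\le(1+O(\delta))S/5\le S/4. \tag{2.14}$$

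*(c) The new step and multiplier.* We have $A_+\Delta=-t_+-qA_+s=O(t^2)$, so $\Delta=\xi+O(t^2)\hat s$ with $\xi\in T_+$. Multiply the second equation of (2.1) by $R_+$. Since $R_+A_+^T=0$, $R_+B_+\xi=\xi$ and $\|R_+B_+\hat s\|_{B_+}\le1$, we get

$$\Delta=-\chi tR_+E+O(t^2), \tag{2.15}$$

both in the Euclidean norm and in $\|\cdot\|_{B_+}$. Here $\|R_+E\|\le\|R_+E\|_{B_+}=\|E\|_{R_+}=O(t+\omega)$. Consequently

$$\hat s_+=(qs+\Delta)/t_+=\hat s-\ell R_+E+O(t+\delta\omega), \tag{2.16}$$

which completes (2.7).

Next multiply the same equation by $\hat s^T$. We have $\hat s^TB_+\Delta=O(\delta t)$, $\hat s^TE=-a+O(\delta)$ and $A_+\hat s=-1+O(t)$. This gives (2.8). By (A)1) we now also have $G_+-G=O(t)$.

*(d) The contraction.* By (1.1),

$$t_+P_+=t(qP+\lambda E)+(v_+-v)A_+^T .$$

Moreover, $E_+=P_++G_+\hat s_+$ and $G\hat s=E-P$. By (2.5), $G\xi=\xi+O(\tau\|\xi\|)$ for $\xi\in T_+$, and this applies to $\xi=R_+E$. The seminorm $\|\cdot\|_{R_+}$ vanishes on $A_+^T$ and is dominated by the Euclidean norm. So in this seminorm, by (2.16),

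$$P_+=P+\ell E+O(t),\qquad E_+=q^{-1}(I-\lambda R_+)E+O(t+\delta\omega).$$

The eigenvalues of $R_+$ lie in $[0,1/c]$. Applying (2.2) to each coordinate in an orthonormal eigenbasis of $R_+$ gives

$$V_{R_+}(P_+,E_+)^{1/2}\le U_{R_+}(P,E)^{1/2}+O(t+\delta\omega).$$

Together with (2.13) and (2.14), this yields

$$\omega_+\le\big(\vartheta V_R(P,E)+2C_0S\big)^{1/2}+O(t+\delta\omega).$$

Since $\vartheta\ge\frac12$, (2.9) follows.

Finally, Taylor's formula gives

$$tE=\nabla_xL(x,v)+Gs=\nabla_xL(e,v)+O(t^2)=W_*e+(v-u_*)A_+^T+O(\tau\|e\|+\tau t).$$

Insert this in (2.15), and use $e_+=e+\Delta$, $\|W_*\|=1$ and $\|R_+\|=1/\nu_+$. The result is (2.10). ∎

**Lemma 3.** *Let $\bar\nu>c$. There are $\delta_2,C>0$ such that, if (2.6) holds at an index $K$ with $0<\tau\le\delta\le\delta_2$, then for all $k\ge K$ we have $t_k>0$ and*

$$\|x_k\|+|v_k-u_*|+\Big|\frac{t_{k+1}}{t_k}-q\Big|\le C\tau,\qquad \|\hat s_k+d\|+b_k+\Big|\frac{v_k-v_{k+1}}{t_k}-\lambda a\Big|\le C\delta. \tag{2.17}$$

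*The pairs $(x_k,v_k)$ converge R-linearly, and $x_\infty:=\lim x_k$ is feasible. Moreover, for each $\varrho>0$ there are $\tau_1,\kappa>0$ such that*

$$\tau\le\tau_1\ \text{ and }\ \|e_K\|\ge\varrho t_K\qquad\text{imply}\qquad\|x_\infty\|\ge\kappa t_K .$$

Proof: We use Lemma 2 with $\nu':=(c+\bar\nu)/2$ in place of $\bar\nu$. Decrease $\delta_1$ so that it gives $0<t_+\le\vartheta_1t$ and $\omega_+\le\vartheta_1\omega+O(t)$ with some $\vartheta_1<1$.

As long as (2.6) holds with $(\delta_1,\delta_1,\nu')$ in place of $(\tau,\delta,\bar\nu)$, the sums from index $K$ on satisfy $\sum t_k=O(\tau)$ and $\sum\omega_k=O(\delta)$. By (2.7) and (2.8), up to and including the next index, $x_k$ and $v_k$ change by $O(\tau)$ in total, $\hat s_k$ changes by $O(\delta)$, and $\nu_k\ge(1-O(\delta))\bar\nu$. For small $\delta_2$, induction therefore shows that (2.6) holds for all $k\ge K$ with $(O(\tau),O(\delta),\nu')$.

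This proves (2.17). Since $t_k$ decreases geometrically and the increments of $x_k$ and $v_k$ are $O(t_k)$, it also proves the convergence statement, and $\|x_\infty-e_k\|\le C't_k$ for a constant $C'$.

Because $\nu'>1$, we have $(1-\lambda/\nu')/q>1$. For small $\delta_2$, (2.10) therefore gives an $\eta>0$ with

$$\|e_{k+1}\|/t_{k+1}\ge(1+2\eta)\|e_k\|/t_k-O(\tau).$$

If $\tau$ is small in terms of $\varrho$, then $\|e_{K+j}\|/t_{K+j}\ge(1+\eta)^j\varrho$ for all $j$. Fix $j$ such that the right side exceeds $C'+1$. Then $\|x_\infty\|\ge t_{K+j}\ge(q/2)^jt_K$. ∎

## 3. Analysis of False Convergence

Let $B_0$ be given, and let $\mathcal U\subset\mathbf R^n$ be open. We say that a method *converges falsely from the directions in $\mathcal U$* if for each compact $\mathcal D\subset\mathcal U$ there are $\tau_0,\kappa>0$ with the following property. For

$$x_0=x_*+\tau h,\qquad h\in\mathcal D,\qquad 0<\tau\le\tau_0,$$

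the pairs $(x_k,v_k)$ converge R-linearly, the limit $x_\infty$ is feasible but not a K.-T. point, and $\|x_\infty-x_*\|\ge\kappa\tau$.

**Theorem 1.** *Let $m=1$, let (A) hold, and let $0<\lambda<1-1/\sqrt5$. Let $B_0$ be positive definite, and suppose that for some vector $d$*

$$Z_*^TB_0Z_*\succ c(\lambda)\,Z_*^TW_*Z_*,\qquad Z_*^T(B_0-W_*)d=0,\qquad d^TW_*d<0. \tag{3.1}$$

*Then $d$ has an open neighbourhood $\mathcal N$ such that the method (1.1), (1.2) with $\lambda_k\equiv\lambda$ converges falsely from the directions in $\mathcal N\setminus\mathbf Rd$.*

Remarks: 1. Under the first condition in (3.1), the second determines $d$ up to a factor, and the line $\mathbf Rd$ depends continuously on $B_0$. So (3.1) describes an open set of matrices. This set is nonempty whenever $W_*$ is indefinite: in the coordinates (2.5) it contains all large multiples of $I$.

2. If the matrix is kept equal to such a $B_0$, the spectral radius formula of [17] shows that $x_*$ is attractive for the same $\lambda$. It is the updating that destroys convergence.

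Proof: We use the normalization (2.5) and put $\bar b:=d^TB_0d$. Consider first the model problem

$$\min\ \tfrac12x^TW_*x\quad\text{subject to}\quad w=0, \tag{3.2}$$

for which $T=\{w=0\}$, and start it at $x_0=d$.

If $x_k=q^kd$ and $(B_k-W_*)d\perp T$, then $s_k=-x_k$, and the linear forms $p_k,y_k,r_k$ agree on $T$. Since $B_{k+1}s_k=r_k$, both properties hold again at $k+1$. Thus they hold for all $k$. Moreover $\sigma_k<0$, so that

$$b_k=5^{-k}\bar b,\qquad B_{k+1}=B_k+4p_kp_k^T/\beta_k\ \text{ as forms on }T,\qquad R_kE_k=0 .$$

Hence $\nu_k\ge\nu_0>c$ and $\omega_k^2=O(b_k)\to0$. Multiplying the first equation of (1.1) by $d^T$ gives $v_k=t_k(a+b_k)$, and so

$$(v_k-v_{k+1})/t_k\le\lambda a+5^{-k}\bar b .$$

Fix $\bar\nu\in(c,\nu_0)$ and $0<\delta\le\delta_2$, and choose $K$ with $\omega_K<\delta/2$.

Now run the method on (P) from $\tau h$. The triples $(x_k/\tau,(v_k-u_*)/\tau,B_k)$ are those generated from $h$ for the objective $(L(\tau x,u_*)-f(0))/\tau^2$ and the constraint $g(\tau x)/\tau$. As $\tau\to0$, these functions converge in $C^2$ on bounded sets to those of (3.2). The quantities $\hat s,b,\nu,\omega$ and $e/t$ are unchanged by this rescaling, and finitely many iterations depend continuously on the data.

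Hence, for $h$ in a neighbourhood $\mathcal N$ of $d$ and small $\tau$, (2.6) holds at the index $K$, with $O(\tau)$ in place of $\tau$. Also $t_K/\tau$ is bounded away from zero. By Lemma 3, the iterates converge to a feasible point $x_\infty=O(\tau)$.

It remains to bound $x_\infty$ away from $0$. For the model run from $h$, (1.1) and (2.1) give

$$e_0=R_0(B_0-W_*)h,\qquad e_{k+1}=(I-\chi_kR_{k+1})e_k .$$

Shrink $\mathcal N$ so that $\nu_k>1$ for $k\le K$ in all these runs. Then the matrices $I-\chi_kR_{k+1}$, $k<K$, are nonsingular. So $e_K\ne0$ unless $h\in\mathbf Rd$.

Let $\mathcal D\subset\mathcal N\setminus\mathbf Rd$ be compact. By continuity there is a $\varrho>0$ such that the runs for (P) satisfy $\|e_K\|\ge\varrho t_K$ for all $h\in\mathcal D$ and small $\tau$. Lemma 3 gives $\|x_\infty\|\ge\kappa\tau$ for some $\kappa>0$. As $x_*$ is an isolated K.-T. point, $x_\infty$ is not a K.-T. point. ∎

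The proof gives somewhat more. We may take $\delta$ as small as we like, use continuity for $k\le K$, and use (2.17) for $k\ge K$. So for each $\epsilon>0$ we can choose $\mathcal N$ and $\tau_0$ such that, for all $k\ge0$,

$$\begin{gathered}t_k>0,\qquad \|x_k\|,\ \ |v_k-u_*|,\ \ \|\hat s_k+d\|,\ \ |t_{k+1}/t_k-q|\ \le\ \epsilon,\\ b_k\le5^{-k}\bar b+\epsilon,\qquad (v_k-v_{k+1})/t_k\le\lambda a+5^{-k}\bar b+\epsilon .\end{gathered} \tag{3.3}$$

These estimates determine the behaviour of Powell's line search.

**Lemma 4.** *Assume (A), (2.5) and $u_*>0$. Let $\bar b\ge0$ be any number with*

$$F:=d^Tf''(0)d>5\bar b+a/8 .$$

*If $\epsilon$ is small enough, every run of (1.1), (1.2) with $\lambda_k\equiv1/10$ that satisfies (3.3) is also the run of Powell's algorithm from the same $x_0,B_0$.*

Proof: Compute the weights (1.3) along the given run, and put $m_k:=(\mu_k-v_k)/t_k$. As $v_k>0$, we have $m_0=0$ and

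$$\mu_{k+1}-v_{k+1}=\tfrac12\max\{0,\ (\mu_k-v_k)+(v_k-v_{k+1})\}.$$

Thus (3.3) gives

$$0\le m_{k+1}\le\frac{m_k+a/10+5^{-k}\bar b+\epsilon}{1.8-2\epsilon}.$$

Since $(\frac18+\frac1{10})/1.8=\frac18$ and $1/1.8<\frac45$, induction yields

$$m_k\le a/8+(1-5^{-k})\bar b+O(\epsilon),$$

uniformly in $k$. In particular, $\mu_k=u_*+O(\epsilon)$. By (1.1), $D=\beta+(\mu-v)t$, so

$$0<D_k/t_k^2=b_k+m_k\le\bar b+a/8+O(\epsilon).$$

We have $u_*d^Tg''(0)d=-(F+a)$, and $2F+a>10(\bar b+a/8)$ by hypothesis. Taylor's formula and $g(x)+As=0$ therefore give, for small $\epsilon$,

$$\varphi(1)-\varphi(0)+D=\tfrac12t^2\big(2F+a+O(\epsilon)\big)\ge5D .$$

So the unit step is rejected. The interpolating parabola has its minimum at

$$\frac{D}{2(\varphi(1)-\varphi(0)+D)}\le\frac1{10},$$

and hence the next trial is $\lambda=1/10$. For this trial $g(x+\lambda s)=t_+>0$, so that

$$\varphi(\lambda)-\varphi(0)=L(x+\lambda s,\mu)-L(x,\mu)=-\lambda D+\tfrac12\lambda^2t^2(-a+O(\epsilon))\le-\lambda D .$$

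Thus (1.4) holds, and the line search returns $1/10$ at every iteration. ∎

We can now prove the main result.

**Theorem 2.** *Let $m=1$ and let (A) hold. Let $B_0$ be positive definite, and suppose that for some vector $d$*

$$\begin{gathered}Z_*^TB_0Z_*\succ Z_*^TW_*Z_*,\qquad Z_*^T(B_0-W_*)d=0,\qquad d^TW_*d<0,\\ d^Tf''(x_*)d>5\,d^TB_0d+\tfrac18|d^TW_*d| .\end{gathered} \tag{3.4}$$

*Choose the sign of $d$ so that $Df(x_*)d<0$. Then $d$ has an open neighbourhood $\mathcal N$ such that Powell's algorithm (1.1)–(1.4) converges falsely from the directions in $\mathcal N\setminus\mathbf Rd$.*

Proof: By (3.4), $W_*\ne f''(x_*)$, so $u_*\ne0$. By (A)3), $Dg(x_*)d\ne0$. Hence $Df(x_*)d=-u_*Dg(x_*)d\ne0$, and the sign of $d$ can be chosen as stated. In the normalization (2.5) this choice means $u_*>0$. Since $c(1/10)=1$, Theorem 1 applies with $\lambda=1/10$. By (3.3) and Lemma 4, with $\bar b=d^TB_0d$, the resulting runs are those of Powell's algorithm. ∎

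**Corollary.** *Let $m=1$ and let (A) hold. If $f''(x_*)$ is positive definite and $W_*$ is indefinite, then the conclusion of Theorem 2 holds for a nonempty open set of matrices $B_0$.*

Proof: Use coordinates as in (2.5), with $Z_*=(I,0)^T$, and take $d=(\zeta,1)$ with $\|\zeta\|<1$. Then $a=1-\|\zeta\|^2$, so $d^Tf''(x_*)d>a/8$ if $\|\zeta\|$ is close to $1$. For $M>1$ define $B_0$ by

$$Z_*^TB_0Z_*=MI,\qquad Z_*^TB_0d=\zeta,\qquad d^TB_0d=2/M .$$

This matrix is positive definite, and it satisfies (3.4) for large $M$. By Remark 1 above, the set of matrices satisfying (3.4) is open. ∎

**Example.** The customary choice $B_0=I$ does not prevent the failure. For any $n\ge2$ and $M\ge1$ consider

$$\min\ \tfrac14\|z\|^2+3M^2w^2-Mw\quad\text{subject to}\quad 1-\exp(-7Mw)=0. \tag{3.5}$$

The objective is a strictly convex quadratic, the constraint gradient never vanishes, and the only K.-T. point is the minimizer $x_*=0$. We have $u_*=1/7$ and $W_*=\operatorname{diag}(\frac12I,-M^2)$. With $B_0=I$ and $d=(0,1)$, conditions (3.4) reduce to $6M^2>5+M^2/8$. So Theorem 2 applies, already for $M=1$.

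For large $M$ the failure affects nearly half of all nearby starting points. In the variables $(z/\sqrt2,Mw)$, and with $g$ divided by 7, the problem has the form (2.5) and does not depend on $M$. For $d=(0,1)$ it has $a=1$ and $F=6$, while the initial matrix becomes $\operatorname{diag}(2I,M^{-2})$. The model run from $h=(\zeta,1)$ has

$$\hat s_0=-(\zeta/2,1),\qquad e_0=(\zeta/2,0),\qquad \nu_0=2,\qquad \omega_0=O(\|\zeta\|+1/M).$$

Suppose that $\zeta\ne0$ and that $\|\zeta\|+1/M$ is below a fixed small number. For small $\tau$, Lemma 3 then applies with $K=0$ and $\bar\nu=3/2$, and by (2.17) Lemma 4 applies with $\bar b=0$.

Thus there is an $\eta>0$ such that, for all large $M$, Powell's algorithm on (3.5) with $B_0=I$ converges falsely from all directions with

$$0<\|z\|<\eta Mw .$$

The share of the unit sphere occupied by these directions tends to $\frac12$ as $M\to\infty$.

Remarks: 1. The feasible set need not be flat. Conditions (3.4) also hold, with $B_0=I$ and $d=(0,1)$, at the local minimizer $0$ of $3(z^2+w^2)-w$ on the ellipse $w=\frac{11}4z^2+\frac72w^2$. They persist under small perturbations of $f$ and $g$ in $C^2$.

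2. In these runs $s_k$, $g(x_k)$ and $D_k$ tend to zero. A stopping test based on these quantities eventually reports success, however small its tolerance.

3. The short steps are possible because (1.3) lets $\mu_k-|v_k|$ tend to zero as fast as $g(x_k)$. Suppose instead that the weights are bounded and exceed $|v_k|$ by a fixed margin. Then $D$ is at least a fixed multiple of $|g(x)|$, whereas $\varphi(1)-\varphi(0)+D=O(\|s\|^2)$. Small steps with $s=O(|g(x)|)$ are then accepted in full, which excludes the runs constructed here.

We finally show that the bound on $\lambda$ in Theorem 1 is best possible. Here $m$ is arbitrary.

**Theorem 3.** *Let $f$ be quadratic, let $g$ be affine, and let (A) hold. Let $B_0$ be positive definite with $B_0\succeq W_*$, and let $1-1/\sqrt5\le\lambda\le1$. Then for every $x_0$, the method (1.1), (1.2) with $\lambda_k\equiv\lambda$ terminates at $x_*$ or converges to $x_*$.*

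Proof: We first show that $B\succeq W_*$ implies $B_+\succeq W_*$. For positive definite Hessians and the undamped update this is known; see [7] and [15, Lemma 3.1]. Let $H:=B-W_*\succeq0$. Then $p=r+\theta Hs$ and $\beta=\rho+\theta s^THs$. By the Cauchy–Schwarz inequality, for every $\xi$,

$$(p^T\xi)^2\le(\rho+\theta^2s^THs)\Big(\frac{(r^T\xi)^2}{\rho}+\xi^TH\xi\Big)\le\beta\Big(\frac{(r^T\xi)^2}{\rho}+\xi^TH\xi\Big).$$

This says that $B_+\succeq W_*$.

Choose coordinates $x=(z,w)\in\mathbf R^{n-m}\times\mathbf R^m$ with $x_*=0$, feasible set $\{w=0\}$ and $W_*=\operatorname{diag}(I,W_2)$. Let $N_k\succeq I$ be the $z$-block of $B_k$, and let a superscript $z$ denote the $z$-part of a vector. Termination occurs only at the unique K.-T. point $x_*$, so we may assume that the run is infinite.

We have $w_k=q^kw_0$ with $q^2\le\frac15$, and

$$p^z=-z,\qquad y^z=s^z,\qquad \sigma_k=\|s_k^z\|^2+O(5^{-k}). \tag{3.6}$$

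The vector $e=x+s$ has zero $w$-part, and we identify it with $e^z$. By (2.1), $e_+=(I-\chi N_+^{-1})e$. Hence

$$\|e_+\|^2\le\|e\|^2-\lambda\,e^TN_+^{-1}e . \tag{3.7}$$

If $e_k\to0$, then $z_{k+1}=qz_k+\lambda e_k$ gives $x_k\to0$.

Suppose instead that $\|e_k\|$ decreases to a positive limit. By (3.7),

$$\sum_k1/\operatorname{tr}N_k<\infty, \tag{3.8}$$

and $\Delta_k=e_{k+1}-e_k\to0$. As $s_{k+1}=qs_k+\Delta_k$, we get $s_k\to0$. For large $k$, therefore, $\|z_k\|$ is bounded away from zero, and

$$\|r^z\|\le\theta\|s^z\|+(1-\theta)\|z\|\le(1-\theta/2)\|z\| .$$

Now

$$\operatorname{tr}N_+=\operatorname{tr}N-\|z\|^2/\beta+\|r^z\|^2/\rho. \tag{3.9}$$

Here $\rho\ge\beta/5$, and $\|z\|^2/\beta\le\operatorname{tr}N$ because $pp^T/\beta\preceq B$. Consequently

$$\operatorname{tr}N_+\le5(1-\theta/2)^2\operatorname{tr}N . \tag{3.10}$$

So $5^{-k}\operatorname{tr}N_k$ is bounded, and $5^k\beta_k\ge\|z_k\|^2/(5^{-k}\operatorname{tr}N_k)$ is bounded away from zero. By (3.6) and the definition of $\theta$, the $\theta_k$ are then bounded away from zero too. Using (3.10) once more, we find $5^{-k}\operatorname{tr}N_k\to0$, and hence $5^k\beta_k\to\infty$.

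Thus $\sigma=\|s^z\|^2+o(\beta)$. This implies

$$1-\theta\le\tfrac15+o(1),\qquad \theta\|s^z\|^2+(1-\theta)\beta=(1+o(1))\rho .$$

By the Cauchy–Schwarz inequality,

$$\|r^z\|^2\le\big(\theta+(1-\theta)\|z\|^2/\beta\big)\big(\theta\|s^z\|^2+(1-\theta)\beta\big).$$

Hence $\|r^z\|^2/\rho\le2+\|z\|^2/\beta$ for large $k$, and (3.9) gives $\operatorname{tr}N_{k+1}\le\operatorname{tr}N_k+2$. This contradicts (3.8). ∎

Theorems 1 and 3 together settle the case of a quadratic program with one linear constraint, a regular minimizer and an indefinite Hessian. The method with constant stepsize $\lambda\in(0,1]$ finds the minimizer for all $x_0$ and all positive definite $B_0\succeq W_*$ if and only if $\lambda\ge1-1/\sqrt5$.
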